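\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hyp}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vt}{\vartheta}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The minimax Berry--Ess\'een rate for the Ornstein--Uhlenbeck model with unknown Gaussian noise under fixed step size discrete observations}
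\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the process $\dif Z_t=-\theta Z_t\dif t+\sigma\dif G_t$, sampled at times $h,2h,\dots,nh$ with $h$ fixed. The Gaussian noise $G$ is unknown. One knows only that the mixed derivative of its covariance differs from that of a fractional Brownian motion of index $H$ by at most $L(st)^{H-1}$. We determine the best Berry--Ess\'een rate, towards the efficient normal law, that any estimator of $(\theta,H,\sigma)$ can have in this model. It is $n^{-1/2}$ for $H<\frac12$ and $n^{2H-3/2}$ for $\frac12<H<\frac34$. For $H\ge\frac34$, no estimator satisfies a centered $\sqrt n$ central limit theorem under all these noises. If the difference is also H\"older continuous of order $\alpha$ on the logarithmic time scale, the same holds with $H-\frac\alpha2$ in place of $H$. A single estimator, which uses no information on the noise, attains all these rates. Under sub-fractional, bi-fractional, sub-bifractional and generalized fractional noise it has the rate $n^{-1/2}$ for every $H\in(0,1)$. Our lower bounds also disprove the rate stated by Tang, Li, Yang, Yi and Chen (2025) for general noises with $H>\frac12$, and we give the correct one.
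\end{abstract}

\noindent\emph{Keywords:} Berry--Ess\'een bound; minimax lower bound; fractional Ornstein--Uhlenbeck process; sub-fractional and bi-fractional Brownian motion; Whittle estimation; convex distance.

\noindent\emph{AMS Subject Classification:} 62M09, 62C20, 60G22, 60F05.

\section{Introduction and main results}\label{sec1}

The Ornstein--Uhlenbeck process driven by a continuous centered Gaussian process $G$ with $G_0=0$ is the solution of
\begin{equation}\label{ou}
\dif Z_t=-\theta Z_t\,\dif t+\sigma\,\dif G_t,\qquad Z_0=0 .
\end{equation}
We observe $Z_h,Z_{2h},\dots,Z_{nh}$, where the step size $h>0$ is fixed. The noise resembles a fractional Brownian motion (fBm) $B^H$, whose covariance is $R^B(s,t)=\frac12(s^{2H}+t^{2H}-|t-s|^{2H})$. The parameter is
\[
\vt=(\theta,H,\sigma)\in\Theta:=(0,\infty)\times(0,1)\times(0,\infty).
\]

For $G=B^H$, Haress and Hu \cite{HH} estimated $\vt$ from three empirical covariances. They proved a central limit theorem for $H<\frac34$, assuming that their moment map is invertible. When $H$ is known and $\sigma=1$, the usual moment estimator of the drift is
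\begin{equation}\label{moment}
\check\theta_n=\Big(\frac{1}{H\Gamma(2H)\,n}\sum_{j=1}^nZ_{jh}^2\Big)^{-\frac1{2H}} .
\end{equation}
Tang, Li, Yang, Yi and Chen \cite{TLYYC} bounded the Kolmogorov distance between $\sqrt n(\check\theta_n-\theta)$ and its normal limit by $C\max\{n^{-1/2},n^{4H-3}\}$, for $G=B^H$ and $H<\frac34$. They also sought one bound valid for a whole class of noises with nonstationary increments, introduced by Chen and Zhou \cite{CZ}. That class is the case $\alpha=0$ of the following hypothesis.

\begin{hyp}\label{hyp}
Let $H\in(0,1)$, $\alpha\in[0,1]$ and $L>0$. We write $G\in\cG(H,\alpha,L)$ if
\[
\E[G_sG_t]=R^B(s,t)+\int_0^s\!\!\int_0^t\Psi(u,v)\,\dif v\,\dif u
\]
for a symmetric measurable function $\Psi$ such that, for $0<s<s'$ and $t>0$,
\begin{align}
|\Psi(s,t)|&\le L(st)^{H-1},\label{size}\\
|\Psi(s',t)-\Psi(s,t)|&\le 2L(st)^{H-1}\Big(\frac{s'-s}{s}\Big)^{\alpha}.\label{holder}
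\end{align}
\end{hyp}

Condition \eqref{holder} follows from \eqref{size} if $\alpha=0$ or if $s'\ge2s$.

\begin{example}\label{ex}
Put $R_p(s,t)=(s^p+t^p)^{2H/p}-s^{2H}-t^{2H}$. The four noises treated in \cite{TLYYC} have the following covariances, where $H=H'K\in(0,1)$, $H'\in(0,1)$, $K\in(0,2)$ and $(a,b)\ne(0,0)$:
\begin{center}
\begin{tabular}{ll}
sub-fractional Brownian motion & $R^B-\frac12R_1$,\\[2pt]
bi-fractional Brownian motion, multiplied by $2^{(K-1)/2}$ & $R^B+\frac12R_{2H'}$,\\[2pt]
sub-bifractional Brownian motion & $R^B+R_{2H'}-\frac12R_1$,\\[2pt]
generalized fractional Brownian motion & $R^B-\frac{ab}{a^2+b^2}R_1$.
\end{tabular}
\end{center}
We show at the end of Section~\ref{sec3} that each of them lies in $\cG(H,1,L)$ for some $L$.
\end{example}

The Berry--Ess\'een bounds available for such noises \cite{DEV,CZ,TLYYC} concern particular estimators of $\theta$ alone. They require $H$ to be known, and they become void at $H=\frac34$. They do not tell us whether this deterioration is due to the estimators or to the model.

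In the stationary, correctly specified model it is due to the estimators. There the Whittle and maximum likelihood estimators are asymptotically normal for all $H$ \cite{SYZ,WXYZ}, and their limit covariance is optimal \cite{CGLL,TYZ}. For stationary long memory Gaussian sequences these estimators even have Edgeworth expansions \cite{LRZ,AL}. None of these results covers an unknown noise with nonstationary increments. The aim of this paper is to find the best Berry--Ess\'een rate over \emph{all} estimators under Hypothesis~\ref{hyp}.

We first define the estimator. Let $Y_t=\sigma\int_{-\infty}^te^{-\theta(t-s)}\dif B^H_s$, and write $\av{\phi}=\frac1{2\pi}\int_{-\pi}^{\pi}\phi(\lambda)\dif\lambda$. By the spectral representation of $Y$ \cite{CKM}, we have $\rho_\vt(k):=\E[Y_0Y_{kh}]=\av{e^{\ii k\lambda}f_\vt}$, where
\begin{equation}\label{f}
f_\vt(\lambda)=\sigma^2\Gamma(2H+1)\sin(\pi H)h^{2H}\sum_{k\in\mathbb Z}\frac{|\lambda+2\pi k|^{1-2H}}{(\theta h)^2+(\lambda+2\pi k)^2}.
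\end{equation}
Put
\[
I(\vt)=\tfrac12\av{\nabla\log f_\vt\,(\nabla\log f_\vt)^{\top}},\qquad \cN_\vt\sim N(0,I(\vt)^{-1}).
\]
Throughout, $\nabla$ and $\partial^\nu$ act on the parameter. The law of $\cN_\vt$ is the limit law of the maximum likelihood estimator in the stationary fractional model, and it is in this sense that we call it efficient.

Fix a smooth even function $\psi:\R\to[0,1]$ that vanishes on $[-1,1]$ and equals $1$ outside $[-2,2]$. For $1\le j\le n$ and $\eta\in\Theta$, let
\begin{gather*}
M_j=\min\{j,\,n+1-j\},\qquad m_j=M_j^{4/5},\qquad c_{j,k}(\eta)=\av{e^{\ii k\lambda}\,\psi(m_j\lambda)\,f_\eta^{-1/2}},\\
u_j(\eta)=\sum_{|k|<M_j/2}c_{j,k}(\eta)Z_{(j-k)h},\qquad A_j(\eta,\lambda)=\sum_{|k|<M_j/2}c_{j,k}(\eta)e^{-\ii k\lambda}.
\end{gather*}
Thus $u_j$ is obtained by whitening the data near time $jh$ and discarding the frequencies below $1/m_j$. Our estimating function is
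\begin{equation}\label{S}
S_n(\eta)=\frac1n\sum_{j=1}^n\Big(u_j(\eta)\nabla u_j(\eta)-\av{A_j(\eta,\cdot)\nabla A_j(\eta,\cdot)f_\eta}\Big)\in\R^3 .
\end{equation}

A preliminary estimator selects the root. Let $\hat\rho(k)=\frac1n\sum_{j=1}^{n-k}Z_{jh}Z_{(j+k)h}$, an empty sum being zero, and let
\[
\|x\|_*=\sum_{k\ge0}2^{-k}|x(k)|,\qquad \Pi(\vt)=\theta+\frac1\theta+\frac1H+\frac1{1-H}+\sigma+\frac1\sigma .
\]
For $n\ge2$, let $\tilde\vt_n$ minimize $\|\hat\rho-\rho_\eta\|_*+\Pi(\eta)/\log^3n$ over $\eta\in\Theta$. Then
\begin{equation}\label{est}
\hat\vt_n\ \text{ is a minimizer of }|S_n(\eta)|\text{ over the ball }|\eta-\tilde\vt_n|\le1/\log^2n .
\end{equation}
If this ball is not contained in $\Theta$, we put $\hat\vt_n=\tilde\vt_n$. Minimizers are chosen measurably. The estimator depends only on $h$ and the observations.

For random vectors $\xi,\xi'$, let $d_c(\xi,\xi')$ be the supremum of $|\PP(\xi\in B)-\PP(\xi'\in B)|$ over convex Borel sets $B$. It dominates the Kolmogorov distance $d_{Kol}$ for each coordinate. Put
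\begin{equation}\label{rate}
\kappa=2-2H+\alpha,\qquad
r_n=\begin{cases}
n^{-1/2},&\text{if }H-\frac\alpha2\le\frac12,\\[2pt]
n^{2H-\alpha-3/2},&\text{if }\frac12<H-\frac\alpha2<\frac34,\\[2pt]
1,&\text{if }H-\frac\alpha2\ge\frac34 .
\end{cases}
\end{equation}
The three cases are $\kappa\ge1$, $\frac12<\kappa<1$ and $\kappa\le\frac12$. In the second case, $r_n=n^{1/2-\kappa}$. Our first result is the upper bound.

\begin{theorem}\label{th1}
Let $\alpha\in[0,1]$ and $L>0$, and let $\cK\subset\Theta$ be a compact set on which $\kappa\neq1$. There is a constant $C=C(\cK,\alpha,L,h)$ such that for all $n\ge2$, $\vt\in\cK$ and $G\in\cG(H,\alpha,L)$,
\begin{align}
d_c\big(\sqrt n(\hat\vt_n-\vt),\ \cN_\vt\big)&\le Cr_n,\label{up1}\\
d_c\big(\sqrt n\,I(\hat\vt_n)^{1/2}(\hat\vt_n-\vt),\ N(0,\mathrm{Id}_3)\big)&\le Cr_n,\label{up2}\\
\PP\big(|\hat\vt_n-\vt|>x(n^{-1/2}+n^{-\kappa})\big)&\le C(x^{-2}+n^{-1}),\qquad x>0.\label{up3}
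\end{align}
\end{theorem}

The second result says that no estimator does better.

\begin{theorem}\label{th2}
Let $\alpha\in[0,1]$, $L>0$ and $H\in(0,1)$. Let $\cK=\{(\theta,H,\sigma):(\theta,\sigma)\in\cK_0\}$, where $\cK_0\subset(0,\infty)^2$ is compact with nonempty interior. There is $c>0$ such that, for all large $n$,
\begin{equation}\label{low}
\inf_{\tau_n}\ \sup_{\vt\in\cK}\ \sup_{G\in\cG(H,\alpha,L)}d_c\big(\sqrt n(\tau_n-\vt),\ \cN_\vt\big)\ \ge\ c\,r_n ,
\end{equation}
where the infimum is over all measurable functions $\tau_n$ of the observations. Hence, if $\kappa\ne1$, the left-hand side is exactly of order $r_n$.
\end{theorem}

When $\kappa<1$, the obstruction persists if one gives up uniformity and efficiency, and even if $H$ and $\sigma$ are known.

\begin{theorem}\label{th3}
Let $\sigma=1$, $L>0$, $H\in(\frac12,1)$ and $0\le\alpha<2H-1$. For every sequence $(\tau_n)$ of estimators of $\theta$ there exist $\theta>0$, $c>0$ and one noise $G\in\cG(H,\alpha,L)$, which also satisfies
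\begin{equation}\label{steep}
|\Psi(s,t)|\le L(s+t)^{2H-2},
\end{equation}
such that $\PP(|\tau_n-\theta|\ge cn^{-\kappa})\ge\frac12$ for infinitely many $n$, and
\[
\limsup_{n\to\infty}\ r_n^{-1}\,d_{Kol}\big(\sqrt n(\tau_n-\theta),\ N(0,v)\big)>0\qquad\text{for every }v>0 .
\]
\end{theorem}

For the class of \cite{CZ}, the threshold $H=\frac34$ is therefore a property of the model. Above it no estimator is $\sqrt n$-consistent, and the optimal rate of estimation is $n^{2H-2}$, by Theorem~\ref{th3} and \eqref{up3}. For the noises that motivated the class, however, the threshold disappears.

\begin{corollary}\label{cor}
Let $G$ be a fBm or any of the noises in Example~\ref{ex}. For every $H\in(0,1)$ and all $\theta,\sigma,h>0$, the bounds \eqref{up1} and \eqref{up2} hold with $r_n=n^{-1/2}$. In particular, the confidence ellipsoid
\[
\{\eta:\ n(\hat\vt_n-\eta)^\top I(\hat\vt_n)(\hat\vt_n-\eta)\le x\}
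\]
contains $\vt$ with probability $\PP(\chi^2_3\le x)+O(n^{-1/2})$, uniformly in $x$.
\end{corollary}

We also obtain the exact rate of the moment estimator.

\begin{proposition}\label{pmom}
Let $\sigma=1$, $H\in(\frac12,\frac34)$ and $v=\theta^2\av{f_\vt^2}/(2H^2\rho_\vt(0)^2)$. For $G\in\cG(H,0,L)$,
\[
d_{Kol}\big(\sqrt n(\check\theta_n-\theta),\ N(0,v)\big)\le Cn^{2H-3/2}.
\]
If $G$ is the sub-fractional Brownian motion, this distance is at least $cn^{2H-3/2}$ for all large $n$.
\end{proposition}

\begin{remark}
Theorem 1.9 and Corollary 1.10 of \cite{TLYYC} (arXiv numbering) state the rate $\max\{n^{-1/2},n^{4H-3}\}$ for $\check\theta_n$ when $H\in(\frac12,\frac34)$, under a hypothesis that covers the noises satisfying \eqref{steep}. This rate is $o(n^{2H-3/2})$. By Proposition~\ref{pmom} the statement fails for the sub-fractional Brownian motion, and by Theorem~\ref{th3} no other estimator satisfies it. The missing term is the bias of $\frac1n\sum_jZ_{jh}^2$. Douissi, Es-Sebaiy and Viens \cite[Proposition 8]{DEV} had bounded that term by $Cn^{2H-3/2}$, and expected the order to be optimal. The results of \cite{TLYYC} for fBm and for $H<\frac12$ are not affected.
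\end{remark}

\begin{remark}\label{crit}
At the single value $H=\frac{1+\alpha}2$, where $\kappa=1$, our proofs place the minimax rate between $n^{-1/2}$ and $n^{-1/2}\log^7n$. We do not determine the logarithmic factor. For $\alpha=0$ this value is $H=\frac12$, which the hypotheses on the noise in \cite{TLYYC} also exclude.
\end{remark}

The function $S_n$ is a modified Whittle score. Trimming low frequencies to protect Whittle's method against contamination is a known idea; see for instance \cite{MH}. Here the trimming level depends on time. The level $1/m_j$ is high enough for the filter to suppress $\Psi$, which varies on the time scale $j$, without a logarithmic loss. It is low enough that the fraction of information discarded is $o(n^{-1/2})$. The lower bound $n^{1/2-\kappa}$ rests on the fact that a change of size $n^{-\kappa}$ in the drift can be absorbed exactly into the noise. The lower bound $n^{-1/2}$ adapts the classical Neyman--Pearson argument for median unbiased estimators \cite{Pf,AT}.

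Section~\ref{sec2} collects the tools. Section~\ref{sec3} proves Theorem~\ref{th1} and Corollary~\ref{cor}. Section~\ref{sec4} proves Theorems~\ref{th2} and \ref{th3} and Proposition~\ref{pmom}. The lemmas of Section~\ref{sec2} are proved in the Appendix.

\section{Preliminaries}\label{sec2}

Constants $c,C>0$ may change from line to line. They may depend on $h,\alpha,L,\psi$, on fixed exponents and orders of differentiation, and on a compact set containing the parameters. They never depend on $n$ or $G$. Norms $\|\cdot\|_{L^p}$ refer to the measure $\dif\lambda/2\pi$ for functions and to $\PP$ for random variables.

For a matrix or operator, $\|\cdot\|_p$ is the Schatten norm. Thus $\|\cdot\|_2$ is the Hilbert--Schmidt norm, $\|\cdot\|_\infty$ is the operator norm, and the norms decrease with $p$. Let $\hat\phi(k)=\av{e^{-\ii k\lambda}\phi}$ and $T_n(\phi)=(\hat\phi(j-l))_{1\le j,l\le n}$. Avram's inequality \cite{Av} states that
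\begin{equation}\label{avram}
\|T_n(\phi)\|_p\le n^{1/p}\|\phi\|_{L^p},\qquad 1\le p\le\infty .
\end{equation}
By the theorem of M.~Riesz \cite[Chapter VII]{Zy}, for $1<p<\infty$ and all integers $k_1\le k_2$,
\begin{equation}\label{riesz}
\Big\|\sum_{k=k_1}^{k_2}\hat\phi(k)e^{\ii k\lambda}\Big\|_{L^p}\le C_p\|\phi\|_{L^p}.
\end{equation}

Let $\zeta$ be a centered Gaussian vector with covariance $\Gamma$, and let $J$ be symmetric. The variance and the fourth cumulant of $Q=\zeta^\top J\zeta$ satisfy
\begin{equation}\label{cum}
\Var Q=2\tr\big((J\Gamma)^2\big)\le2\|J\|_\infty^2\|\Gamma\|_2^2,\qquad k_4(Q)=48\tr\big((J\Gamma)^4\big)\le48\|J\|_\infty^4\|\Gamma\|_4^4 .
\end{equation}
By hypercontractivity, a polynomial $V$ of degree at most $q$ in $\zeta$ satisfies $\|V\|_{L^p}\le C_qp^{q/2}\|V\|_{L^2}$ for $p\ge2$; see \cite[Section 2.8]{NP}. By Minkowski's inequality this extends to polynomials with values in a Hilbert space.

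The first two lemmas concern the spectral density. Put $d=\max\{H-\frac12,0\}$ and $\ell(\lambda)=\log(e\pi/|\lambda|)$ for $0<|\lambda|\le\pi$.

\begin{lemma}\label{lspec}
We have $c|\lambda|^{-2d}\le f_\vt(\lambda)\le C|\lambda|^{-2d}$. For every real $s$, integer $q\ge0$ and multi-index $\nu$,
\[
|\partial_\lambda^q\partial^\nu f_\vt^{\,s}(\lambda)|\le Cf_\vt^{\,s}(\lambda)\,|\lambda|^{-q}\,\ell(\lambda)^{|\nu|}.
\]
\end{lemma}

\begin{lemma}\label{lid}
The matrix $I(\vt)$ is smooth in $\vt$ and positive definite on $\Theta$. On each compact subset of $\Theta$ we have $|\eta-\vt|\le C\|\rho_\eta-\rho_\vt\|_*$.
\end{lemma}

The next lemma is the only place where the proof of Theorem~\ref{th1} uses Hypothesis~\ref{hyp}. Put
\[
\Delta_{j,l}=\E[Z_{jh}Z_{lh}]-\rho_\vt(j-l).
\]

\begin{lemma}\label{lcov}
We have $|\rho_\vt(k)|\le C(1+|k|)^{2H-2}$. If $G\in\cG(H,\alpha,L)$, then for integers $1\le j<j'$ and $l\ge1$,
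\[
|\Delta_{j,l}|\le C(jl)^{H-1},\qquad|\Delta_{j',l}-\Delta_{j,l}|\le C(jl)^{H-1}\Big(\frac{j'-j}{j}\Big)^\alpha .
\]
\end{lemma}

\begin{lemma}\label{lfil}
For every $s\ge0$ and every multi-index $\nu$,
\begin{align}
\sum_{k\in\mathbb Z}(1+|k|)^s|\partial^\nu c_{j,k}(\vt)|&\le C\sum_{i\ge0:\ 2^i<4m_j}2^{i(s-d)}(1+i)^{|\nu|},\label{fil1}\\
\sup_\lambda\big|\partial^\nu A_j(\vt,\lambda)-\psi(m_j\lambda)\,\partial^\nu f_\vt^{-1/2}(\lambda)\big|&\le CM_j^{-2}.\label{fil2}
\end{align}
In particular, $|\partial^\nu A_j(\vt,0)|\le CM_j^{-2}$ and $|\partial^\nu A_j(\vt,\lambda)|\le C\ell(\lambda)^{|\nu|}$.
\end{lemma}

Finally, we need a normal approximation for perturbations of a vector in the second Wiener chaos. It follows from a theorem of Nourdin, Peccati and Yang \cite{NPY}.

\begin{lemma}\label{lnorm}
Let $\xi$ be a standard Gaussian vector of any finite dimension, let $\Sigma$ be a positive definite $3\times3$ matrix, and let $\epsilon>0$. Let $W,V,V'$ be random vectors in $\R^3$. Assume that $W_i=\xi^\top J_i\xi-\tr J_i$ with $J_i$ symmetric, that $V$ is a polynomial of degree at most $6$ in $\xi$, and that
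\[
\|\Cov W-\Sigma\|_2\le\epsilon,\qquad \max_ik_4(W_i)\le\epsilon^2,\qquad\|V\|_{L^2}\le\epsilon,\qquad\PP(|V'|>\epsilon)\le\epsilon .
\]
Then $d_c(W+V+V',N(0,\Sigma))\le C\epsilon$, where $C$ depends only on upper bounds for $\|\Sigma\|_\infty$ and $\|\Sigma^{-1}\|_\infty$.
\end{lemma}

\section{Proof of Theorem~\ref{th1}}\label{sec3}

In this section $\vt\in\cK$ is the true parameter and $G\in\cG(H,\alpha,L)$. A quantity written without a parameter is evaluated at $\vt$. Since $C$ can be enlarged, we may assume that $n$ is large. Put
\[
b_n=1+n^{1-\kappa},\qquad\delta_n=n^{-1/2}+n^{-\kappa}.
\]
Let $\bar u_j$ be defined like $u_j$, with $Y$ in place of $Z$. For multi-indices $\nu,\mu$ of order at most $2$, define the $n\times n$ matrices
\[
\Gamma_{\nu\mu}=\big(\E[\partial^\nu u_j\,\partial^\mu u_l]\big)_{j,l},\qquad\bar\Gamma_{\nu\mu}=\big(\E[\partial^\nu\bar u_j\,\partial^\mu\bar u_l]\big)_{j,l}.
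\]
We first measure how much of the perturbation passes through the filters.

\begin{proposition}\label{p1}
There are numbers $\beta_j\ge0$ such that
\[
|(\Gamma_{\nu\mu}-\bar\Gamma_{\nu\mu})_{j,l}|\le C\beta_j\beta_l,\qquad\sum_{j=1}^n\beta_j^2\le Cb_n .
\]
Consequently $\|\Gamma_{\nu\mu}-\bar\Gamma_{\nu\mu}\|_2\le Cb_n$ and $|\tr(\Gamma_{\nu\mu}-\bar\Gamma_{\nu\mu})|\le Cb_n$.
\end{proposition}

\begin{proof}
The entry to be estimated is
\begin{equation}\label{entry}
\sum_{|k|<M_j/2}\ \sum_{|k'|<M_l/2}\partial^\nu c_{j,k}\,\partial^\mu c_{l,k'}\,\Delta_{j-k,l-k'}.
\end{equation}
In this sum $|k|<j/2$ and $|k'|<l/2$. Put $x=(|k|/j)^{\alpha/2}\le1$ and $y=(|k'|/l)^{\alpha/2}\le1$, with $0^0=1$. Write
\[
\Delta_{j-k,l-k'}=\Delta_{j,l}+(\Delta_{j-k,l}-\Delta_{j,l})+(\Delta_{j,l-k'}-\Delta_{j,l})+(\Delta_{j-k,l-k'}-\Delta_{j-k,l}-\Delta_{j,l-k'}+\Delta_{j,l}).
\]
By Lemma~\ref{lcov} and the symmetry of $\Delta$, the four terms are bounded by $C(jl)^{H-1}$ times $1$, $x^2$, $y^2$ and $\min\{x^2,y^2\}$, respectively. These factors are at most $1$, $x$, $y$ and $xy$. The first and third terms do not depend on $k$, so in them the sum over $k$ gives $\partial^\nu A_j(\vt,0)$. The same applies to $k'$ in the first and second terms. Hence \eqref{entry} is at most $C\beta_j\beta_l$ in absolute value, where
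\[
\beta_j=j^{H-1}\max_{|\nu|\le2}\Big(|\partial^\nu A_j(\vt,0)|+j^{-\alpha/2}\sum_k(1+|k|)^{\alpha/2}|\partial^\nu c_{j,k}|\Big).
\]
We have $H-1-\frac\alpha2=-\frac\kappa2$, $\frac\alpha2-d\le\frac{\kappa-1}2$ and $m_j\le j^{4/5}$. So Lemma~\ref{lfil} gives
\begin{equation}\label{beta}
\beta_j\le CM_j^{-2}+Cj^{-\kappa/2}\sum_{i\ge0:\ 2^i<4j^{4/5}}2^{i(\kappa-1)/2}(1+i)^2 .
\end{equation}
Note that $\sum_jM_j^{-4}\le C$, and that $|\kappa-1|$ is bounded below on $\cK$. If $\kappa<1$, the sum over $i$ is bounded, and $\sum_j\beta_j^2\le Cn^{1-\kappa}$. If $\kappa>1$, the second term in \eqref{beta} is at most
\[
Cj^{-\frac\kappa2+\frac25(\kappa-1)}\log^2(2j)=Cj^{-\frac12-\frac{\kappa-1}{10}}\log^2(2j),
\]
which is square summable.
\end{proof}

If $\kappa=1$, then \eqref{beta} gives $\sum_j\beta_j^2\le C\log^7n$. The rest of this section then applies with $b_n=\log^7n$ and with $b_n/\sqrt n$ in place of $r_n$. This proves the upper bound in Remark~\ref{crit}.

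\subsection{The second moment and cumulants of the random vector $S_n$}

Put $g_\nu=f^{1/2}\partial^\nu f^{-1/2}$. We write $0$ for the zero multi-index and $i\in\{1,2,3\}$ for those of order one. Then
\begin{equation}\label{g}
g_0=1,\qquad g_i=-\tfrac12\partial_i\log f,\qquad I_{ii'}=2\av{g_ig_{i'}}.
\end{equation}
The functions $g_\nu$ are real and even. By Lemma~\ref{lspec}, $|g_\nu|+|\lambda\,\partial_\lambda g_\nu|\le C\ell^{|\nu|}$. In particular they are bounded in $L^p$ for every $p<\infty$.

\begin{proposition}\label{p2}
For all multi-indices of order at most $2$,
\begin{gather}
\|\Gamma_{\nu\mu}\|_2\le C(n^{1/2}+b_n),\qquad\|\Gamma_{\nu\mu}\|_4\le C(n^{1/4}+b_n),\label{schatten}\\
\big|\tr(\Gamma_{\nu\mu}\Gamma_{\nu'\mu'})-n\av{g_\nu g_\mu g_{\nu'}g_{\mu'}}\big|\le C(n^{1/2}b_n+b_n^2).\label{trace}
\end{gather}
\end{proposition}

\begin{proof}
\emph{Step 1: comparison with Toeplitz matrices.} Define $\varepsilon_{\nu,j}=f^{1/2}\partial^\nu A_j-g_\nu$. By \eqref{fil2},
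\begin{equation}\label{eps}
|\varepsilon_{\nu,j}|\le C\ell^2\,\mathbf 1_{\{|\lambda|\le2/m_j\}}+CM_j^{-2}f^{1/2}.
\end{equation}
Thus $\|\varepsilon_{\nu,j}\|_{L^q}\le Cm_j^{-1/q}\log^2n$ for $1\le q\le2$, and
\begin{equation}\label{epssum}
\sum_{j=1}^n\|\varepsilon_{\nu,j}\|_{L^2}^2\le Cn^{1/5}\log^4n,\qquad\sum_{j=1}^n\|\varepsilon_{\nu,j}\|_{L^{4/3}}\le Cn^{2/5}\log^2n .
\end{equation}
Let $(\mathbf e_j)$ be the standard basis of $\mathbb C^n$. Define $P_\nu,E_\nu:\mathbb C^n\to L^2$ by $P_\nu\mathbf e_j=e^{\ii j\lambda}g_\nu$ and $E_\nu\mathbf e_j=e^{\ii j\lambda}\varepsilon_{\nu,j}$. The $(j,l)$ entry of $\bar\Gamma_{\nu\mu}$ is $\av{e^{\ii(l-j)\lambda}\,\partial^\nu A_j\,\partial^\mu A_l\,f}$. Therefore
\[
\bar\Gamma_{\nu\mu}=(P_\nu+E_\nu)^*(P_\mu+E_\mu)=T_n(g_\nu g_\mu)+F_{\nu\mu},\qquad F_{\nu\mu}=P_\nu^*E_\mu+E_\nu^*P_\mu+E_\nu^*E_\mu .
\]
By \eqref{avram} with $p=5$, we have $\|T_n(g_\nu g_\mu)\|_\infty\le Cn^{1/5}$. In particular $\|P_\nu\|_\infty\le Cn^{1/10}$. By \eqref{epssum}, $\|E_\nu\|_2\le Cn^{1/10}\log^2n$. Hence
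\begin{equation}\label{F}
\|F_{\nu\mu}\|_2\le Cn^{1/5}\log^4n\le Cn^{1/4}.
\end{equation}
Together with \eqref{avram}, this gives $\|\bar\Gamma_{\nu\mu}\|_p\le Cn^{1/p}$ for $p=2,4$. Proposition~\ref{p1} now yields \eqref{schatten}, and also
\begin{equation}\label{tr1}
|\tr(\Gamma_{\nu\mu}\Gamma_{\nu'\mu'})-\tr(\bar\Gamma_{\nu\mu}\bar\Gamma_{\nu'\mu'})|\le C(n^{1/2}b_n+b_n^2).
\end{equation}

\emph{Step 2: the terms that contain $F$.} Let $\phi_1=g_\nu g_\mu$ and $\phi_2=g_{\nu'}g_{\mu'}$. We have
\[
P_\nu T_n(\phi_2)\mathbf e_j=g_\nu\sum_{l=1}^n\hat\phi_2(l-j)e^{\ii l\lambda}.
\]
By H\"older's inequality and \eqref{riesz}, the $L^4$ norm of this function is at most $C\|g_\nu\|_{L^8}\|\phi_2\|_{L^8}\le C$. So, by \eqref{epssum},
\[
|\tr(T_n(\phi_2)P_\nu^*E_\mu)|\le\sum_{j=1}^n\|P_\nu T_n(\phi_2)\mathbf e_j\|_{L^4}\|E_\mu\mathbf e_j\|_{L^{4/3}}\le Cn^{2/5}\log^2n .
\]
Taking adjoints, the same bound holds for $\tr(T_n(\phi_2)E_\nu^*P_\mu)$. Moreover,
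\[
|\tr(T_n(\phi_2)E_\nu^*E_\mu)|\le\|T_n(\phi_2)\|_\infty\|E_\nu\|_2\|E_\mu\|_2\le Cn^{2/5}\log^4n .
\]
Thus $\tr(T_n(\phi_2)F_{\nu\mu})=O(n^{1/2})$. Likewise $\tr(T_n(\phi_1)F_{\nu'\mu'})=O(n^{1/2})$, and $\tr(F_{\nu\mu}F_{\nu'\mu'})=O(n^{1/2})$ by \eqref{F}. It follows that
\begin{equation}\label{tr2}
\tr(\bar\Gamma_{\nu\mu}\bar\Gamma_{\nu'\mu'})=\tr(T_n(\phi_1)T_n(\phi_2))+O(n^{1/2}).
\end{equation}

\emph{Step 3: the Toeplitz trace.} For $i=1,2$ we have $|\phi_i|+|\lambda\,\partial_\lambda\phi_i|\le C\ell^4$. Split the Fourier integral at $|\lambda|=1/|k|$ and integrate by parts once in the outer region. This gives $|\hat\phi_i(k)|\le C(1+|k|)^{-1}\log^5(2+|k|)$. By Parseval's identity,
\[
|\tr(T_n(\phi_1)T_n(\phi_2))-n\av{\phi_1\phi_2}|\le\sum_k\min\{|k|,n\}\,|\hat\phi_1(k)\hat\phi_2(k)|\le C\log^{11}n .
\]
With \eqref{tr1}, \eqref{tr2} and $b_n\ge1$, this proves \eqref{trace}.
\end{proof}

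\begin{proposition}\label{p3}
We have
\begin{equation}\label{mom}
|\E S_n|\le C\frac{b_n}n,\qquad\|n\Cov S_n-I\|_2\le C\Big(\frac{b_n}{\sqrt n}+\frac{b_n^2}n\Big),\qquad k_4(\sqrt n\,S_{n,i})\le C\Big(\frac1n+\frac{b_n^4}{n^2}\Big).
\end{equation}
Moreover, $U_n:=|S_n|+\|\nabla S_n-I\|_2$ satisfies $\|U_n\|_{L^p}\le C_p\delta_n$ for every $p<\infty$.
\end{proposition}

\begin{proof}
The centering term in \eqref{S} equals $\E[\bar u_j\nabla\bar u_j]$. So $n\E S_{n,i}=\tr(\Gamma_{0i}-\bar\Gamma_{0i})$, and the first bound follows from Proposition~\ref{p1}. By Wick's formula,
\[
n^2\Cov(S_{n,i},S_{n,i'})=\tr(\Gamma_{00}\Gamma_{i'i})+\tr(\Gamma_{0i'}\Gamma_{0i}).
\]
The second bound follows from this, \eqref{trace} and \eqref{g}.

Let $\zeta=(\partial^\nu u_j)_{|\nu|\le2,\,j\le n}$. Its covariance matrix consists of a fixed number of blocks $\Gamma_{\nu\mu}$. Up to an additive constant, each entry of $nS_n$ and of $n\nabla S_n$ has the form $\zeta^\top J\zeta$ with $J$ symmetric and $\|J\|_\infty\le2$. So \eqref{cum} and \eqref{schatten} give the third bound. They also show that the entries of $S_n$ and $\nabla S_n$ have variance at most $C\delta_n^2$.

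It remains to compute $\E\nabla S_n$. Differentiate \eqref{S}, take expectations, and replace $u_j$ by $\bar u_j$ at a cost $O(b_n/n)$. Since $\E\,\partial_{i'}(\bar u_j\partial_i\bar u_j)=\av{\partial_{i'}(A_j\partial_iA_j)f}$ and $\partial_{i'}f=-2g_{i'}f$, we get
\begin{align*}
\E\,\partial_{i'}S_{n,i}&=-\frac1n\sum_{j=1}^n\av{A_j\,\partial_iA_j\,\partial_{i'}f}+O(b_n/n)\\
&=\frac2n\sum_{j=1}^n\av{(1+\varepsilon_{0,j})(g_i+\varepsilon_{i,j})g_{i'}}+O(b_n/n).
\end{align*}
By \eqref{eps}, the $j$th summand differs from $\av{g_ig_{i'}}$ by at most $Cm_j^{-1}\log^5n$. Hence
\[
\E\nabla S_n=I+O(n^{-4/5}\log^5n+b_n/n)=I+O(\delta_n).
\]
Thus the entries of $S_n$ and $\nabla S_n-I$ are $O(\delta_n)$ in $L^2$, and in every $L^p$ by hypercontractivity.
\end{proof}

\subsection{Berry--Ess\'een type upper bound for the estimator $\hat\vt_n$}

Choose $\epsilon_0>0$ such that the closed $\epsilon_0$-neighborhood of $\cK$ lies in $\Theta$, and put
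\[
\Lambda_n=\max_{2\le|\nu|\le3}\ \sup_{|\eta-\vt|\le\epsilon_0}|\partial^\nu S_n(\eta)|.
\]

\begin{proposition}\label{p4}
We have $\|\Lambda_n\|_{L^p}\le Cp$ for all $p\ge4$. There is an event $\Omega_n$ with $\PP(\Omega_n^c)\le C/n$ on which
\[
S_n(\hat\vt_n)=0,\qquad|\hat\vt_n-\vt|\le2|I^{-1}S_n(\vt)|\le C/\log^3n .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the higher derivatives.} Let $|\eta-\vt|\le\epsilon_0$ and $|\nu|\le5$. By Lemma~\ref{lcov}, and by Lemma~\ref{lfil} applied at $\eta$,
\begin{align*}
\E\big[(\partial^\nu u_j(\eta))^2\big]&\le\av{|\partial^\nu A_j(\eta,\cdot)|^2f_\vt}+Cj^{2H-2}\Big(\sum_k|\partial^\nu c_{j,k}(\eta)|\Big)^2\\
&\le C\av{\ell^{10}f_\vt}+Cj^{2H-2}\log^{12}(2j)\le C .
\end{align*}
By Lemmas~\ref{lspec} and \ref{lfil}, the derivatives of the centering terms in \eqref{S} are bounded. Hypercontractivity then gives $\|\partial^\nu S_n(\eta)\|_{L^p}\le Cp$ for $|\nu|\le4$. The Sobolev embedding of $W^{1,4}$ into $L^\infty$ on a ball of $\R^3$ gives
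\[
\Lambda_n^4\le C\sum_{|\nu|\le4}\int_{|\eta-\vt|\le\epsilon_0}|\partial^\nu S_n(\eta)|^4\,\dif\eta .
\]
Minkowski's inequality in $L^{p/4}$ now yields $\|\Lambda_n\|_{L^p}\le Cp$.

\emph{Step 2: the event.} Let $\Sigma_n$ be the covariance matrix of the observations. By Lemma~\ref{lcov} there is $c\in(0,1)$ such that
\[
\|\Sigma_n\|_2\le Cn^{1-c},\qquad|\E\hat\rho(k)-\rho_\vt(k)|\le C(1+k)n^{-c}\quad\text{for all }k\ge0.
\]
By \eqref{cum}, $\Var\hat\rho(k)\le2\|\Sigma_n\|_2^2/n^2$. Hence $\|\hat\rho-\rho_\vt\|_*$ is $O(n^{-c})$ in every $L^p$. Define
\[
\Omega_n=\big\{\|\hat\rho-\rho_\vt\|_*\le\log^{-3}n,\quad U_n\le\log^{-3}n,\quad\Lambda_n\le\log^{3/2}n\big\}.
\]
Apply Markov's inequality with a large fixed $p$ to the first two conditions, and with $p=\log n$ to the third. This gives $\PP(\Omega_n^c)\le C/n$.

\emph{Step 3: the root.} On $\Omega_n$, the definition of $\tilde\vt_n$ gives
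\[
\|\hat\rho-\rho_{\tilde\vt_n}\|_*+\Pi(\tilde\vt_n)\log^{-3}n\le(1+\Pi(\vt))\log^{-3}n .
\]
So $\tilde\vt_n$ lies in the fixed compact set $\{\Pi\le1+\max_\cK\Pi\}$, and $|\tilde\vt_n-\vt|\le C\log^{-3}n$ by Lemma~\ref{lid}.

Let $B$ be the closed ball of radius $2\log^{-2}n$ about $\vt$, and consider the map $\eta\mapsto\eta-I^{-1}S_n(\eta)$. On $\Omega_n$, its derivative has norm at most $C\log^{-1/2}n\le\frac12$ on $B$. It moves $\vt$ by $|I^{-1}S_n(\vt)|\le C\log^{-3}n$. It is therefore a contraction of $B$ into itself. So $S_n$ has exactly one zero in $B$, and this zero is within $2|I^{-1}S_n(\vt)|$ of $\vt$. For large $n$, the ball in \eqref{est} contains this zero and is contained in $B$. Hence the zero is $\hat\vt_n$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th1}]
On $\Omega_n$ we have $|\hat\vt_n-\vt|\le CU_n$. So \eqref{up3} follows from Proposition~\ref{p3} and Chebyshev's inequality.

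The other two bounds are trivial if $\kappa\le\frac12$. Assume that $\kappa>\frac12$. Then $\delta_n\le2n^{-1/2}$ and $n^{-1/2}\le b_n/\sqrt n\le2r_n\le2$. Put
\[
x=\hat\vt_n-\vt,\qquad x_1=-I^{-1}S_n,\qquad x_2=-I^{-1}\Big((\nabla S_n-I)x_1+\tfrac12\nabla^2S_n[x_1,x_1]\Big).
\]
On $\Omega_n$, Taylor's formula applied to $S_n(\hat\vt_n)=0$ gives
\[
Ix=-S_n-(\nabla S_n-I)x-\tfrac12\nabla^2S_n[x,x]+O(\Lambda_n|x|^3).
\]
Since $|x|+|x_1|\le CU_n$, this yields $|x-x_1|\le C(1+\Lambda_n)U_n^2$. Substituting this back, we get
\begin{equation}\label{rem}
|x-x_1-x_2|\le C(1+\Lambda_n)^2U_n^3\qquad\text{on }\Omega_n .
\end{equation}

Write the vector of observations as $\Sigma_n^{1/2}\xi$ with $\xi$ standard Gaussian. Decompose $\sqrt n\,x=W+V+V'$, where
\[
W=-\sqrt n\,I^{-1}(S_n-\E S_n),\qquad V=\sqrt n\,(x_2-I^{-1}\E S_n),\qquad V'=\sqrt n\,(x-x_1-x_2).
\]
We check the conditions of Lemma~\ref{lnorm}. The components of $W$ are centered quadratic forms in $\xi$, and $k_4^{1/4}$ is a norm on such forms by \eqref{cum}. So \eqref{mom} gives
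\[
\|\Cov W-I^{-1}\|_2\le Cr_n,\qquad k_4(W_i)\le Cr_n^2 .
\]
The vector $V$ is a polynomial of degree at most $6$ in $\xi$. Since $|x_2|\le C(1+\Lambda_n)U_n^2$, Propositions~\ref{p3} and \ref{p4} give $\|V\|_{L^2}\le C\sqrt n(\delta_n^2+b_n/n)\le Cr_n$. Finally, by \eqref{rem} and Markov's inequality,
\[
\PP(|V'|>n^{-1/2})\le\PP(\Omega_n^c)+Cn\,\E[(1+\Lambda_n)^2U_n^3]\le Cn^{-1/2}.
\]
Lemma~\ref{lnorm} with $\epsilon=Cr_n$ proves \eqref{up1}.

For \eqref{up2}, note that $\eta\mapsto I(\eta)^{1/2}$ is smooth by Lemma~\ref{lid}. On $\Omega_n$ we therefore have
\[
I(\hat\vt_n)^{1/2}x=I^{1/2}x_1+\Big(I^{1/2}x_2+(x_1\cdot\nabla I^{1/2})x_1\Big)+O\big((1+\Lambda_n)^2U_n^3\big).
\]
The middle term is again a polynomial of degree at most $6$, bounded by $C(1+\Lambda_n)U_n^2$. So the same argument applies, now with $\Sigma=\mathrm{Id}_3$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor}]
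In Example~\ref{ex} we have $p=1$ or $p=2H'$, and $p>H$ in both cases. The function $R_p$ vanishes on the axes, and
\[
\partial_s\partial_tR_p=2H(2H-p)\Psi_p,\qquad\Psi_p(s,t)=(s^p+t^p)^{2H/p-2}(st)^{p-1}.
\]
Since $s^p+t^p\ge(st)^{p/2}$ and $2H/p-2<0$, we have $0\le\Psi_p\le(st)^{H-1}$. Logarithmic differentiation gives $|\partial_s\Psi_p|\le C\Psi_p/s\le Cs^{H-2}t^{H-1}$. Hence \eqref{size} and \eqref{holder} hold with $\alpha=1$. Then $\kappa=3-2H>1$ for every $H\in(0,1)$, and Theorem~\ref{th1} applies with $r_n=n^{-1/2}$. The last assertion is \eqref{up2} applied to balls.
\end{proof}

\section{Proof of Theorem~\ref{th2} and Theorem~\ref{th3}}\label{sec4}

\subsection{Absorbing a change of drift into the noise}

In this subsection $H>\frac12$ and $0\le\alpha<2H-1$, so that $\alpha<\kappa<1$.

\begin{proposition}\label{p5}
For $\theta$ in a compact subset of $(0,\infty)$, there is $c_0>0$ with the following property. Let $\omega:[0,\infty)\to\R$ be a Lipschitz function such that
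\begin{equation}\label{omega}
|\omega(t)|+(1+t)|\omega'(t)|\le c_0(1+t)^{-\kappa}\qquad\text{for a.e. }t .
\end{equation}
Let $X$ solve $\dif X_t=-(\theta+\omega(t))X_t\dif t+\dif B^H_t$ with $X_0=0$, and put
\[
G_t=B_t^H-\int_0^t\omega(s)X_s\,\dif s .
\]
Then $G\in\cG(H,\alpha,L)$, the bound \eqref{steep} holds, and $Z=\sigma X$ solves \eqref{ou} with drift $\theta$ and noise $G$.
\end{proposition}

\begin{proof}
The last assertion is immediate. We take $c_0\le\min\{1,\theta/2\}$, and the constants below do not depend on $c_0$. We have $X_t=\int_0^te(t,u)\dif B_u^H$, where
\[
e(t,u)=\exp\Big(-\int_u^t(\theta+\omega(v))\,\dif v\Big)\le e^{-\theta(t-u)/2}.
\]
Define
\[
q(s,t)=H(2H-1)\int_0^te(t,u)|s-u|^{2H-2}\dif u,\qquad\tilde q(s,t)=\int_0^se(s,u)q(u,t)\,\dif u .
\]
Since $H>\frac12$, we have $\E[B_s^HX_t]=\int_0^sq(u,t)\dif u$ and $\E[X_sX_t]=\tilde q(s,t)$. So the covariance of $G$ has the form required in Hypothesis~\ref{hyp}, with the symmetric kernel
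\begin{equation}\label{Psi}
\Psi(s,t)=-\omega(t)q(s,t)+\omega(s)\phi(s,t),\qquad\phi(s,t)=\omega(t)\tilde q(s,t)-q(t,s).
\end{equation}

\emph{Step 1: the size of $\Psi$.} We use the elementary bound
\[
\int_\R e^{-\theta|x|/2}|y-x|^{2H-2}\dif x\le C(1+|y|)^{2H-2}
\]
and the identities
\begin{align*}
\partial_s\,q(t,s)&=H(2H-1)|t-s|^{2H-2}-(\theta+\omega(s))q(t,s),\\
\partial_s\,\tilde q(s,t)&=q(s,t)-(\theta+\omega(s))\tilde q(s,t).
\end{align*}
They give
\begin{equation}\label{qphi}
|q(s,t)|+|\phi(s,t)|\le C(1+|s-t|)^{2H-2},\qquad|\partial_s\phi(s,t)|\le C|s-t|^{2H-2}.
\end{equation}
Now $\kappa\ge2-2H$, and both $(1+s)(1+|s-t|)$ and $(1+t)(1+|s-t|)$ exceed $\max\{s,t\}$. Therefore
\begin{equation}\label{Psisize}
|\Psi(s,t)|\le Cc_0(s+t)^{2H-2}\le Cc_0(st)^{H-1}.
\end{equation}

\emph{Step 2: the increments of $\Psi$.} Let $s'=s+\delta$ with $0<\delta\le s$. We show that each of the two terms of $\Psi$ in \eqref{Psi} changes by at most
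\begin{equation}\label{goal}
Cc_0(st)^{H-1}(\delta/s)^\alpha
\end{equation}
when $s$ is replaced by $s'$.

By scaling, $\int_\R\big||x+\delta|^{2H-2}-|x|^{2H-2}\big|\dif x=C\delta^{2H-1}$. Together with \eqref{qphi}, this shows that $q$ and $\phi$ are bounded and uniformly H\"older continuous of order $2H-1$ in the first variable. As $\alpha<2H-1$,
\begin{equation}\label{inc1}
|q(s',t)-q(s,t)|+|\phi(s',t)-\phi(s,t)|\le C\delta^\alpha .
\end{equation}
Also, by \eqref{omega} and $\delta\le s$,
\begin{equation}\label{inc2}
|\omega(s')-\omega(s)|\le c_0(1+s)^{-\kappa}\min\{1,\delta\}\le c_0(1+s)^{-\kappa}\delta^\alpha .
\end{equation}

Consider first the term $\omega(t)q(s,t)$. If $s<2t$, its increment is at most $Cc_0t^{-\kappa}\delta^\alpha$ by \eqref{inc1}, and $t^{-\kappa}\le Ct^{H-1}s^{H-1-\alpha}$. If $s\ge2t$, then $|\partial_xq(x,t)|\le Cs^{2H-3}$ for $x\in[s,s']$. The increment is then at most $Cc_0s^{2H-2}\delta/s$. In both cases we obtain \eqref{goal}.

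Consider next the term $\omega(s)\phi(s,t)$. If $t\le4s$, its increment is at most $Cc_0s^{-\kappa}\delta^\alpha$ by \eqref{inc1} and \eqref{inc2}, and $s^{-\kappa}\le Ct^{H-1}s^{H-1-\alpha}$. If $t>4s$, then $|\phi(x,t)|+|\partial_x\phi(x,t)|\le Ct^{2H-2}$ for $x\in[s,s']$, by \eqref{qphi}. The increment is then at most
\[
Cc_0(1+s)^{-\kappa}t^{2H-2}\min\{1,\delta\}\le Cc_0s^{-\alpha}(st)^{H-1}\delta^\alpha .
\]
This proves \eqref{goal}.

For small $c_0$, the bounds \eqref{Psisize} and \eqref{goal} give \eqref{size}, \eqref{steep}, and \eqref{holder} for $s'\le2s$. For $s'>2s$, \eqref{holder} follows from \eqref{size}.
\end{proof}

We apply the proposition to combinations of the following functions. Let $\omega_n$ be continuous, equal to $n^{-\kappa}$ on $[0,nh]$, affine on $[nh,2nh]$, and zero on $[2nh,\infty)$. Then, for almost every $t$,
\begin{equation}\label{omegan}
|\omega_n(t)|+(1+t)|\omega_n'(t)|\le Cn^{-\kappa}\mathbf 1_{\{t\le2nh\}}\le C(1+t)^{-\kappa}.
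\end{equation}

\subsection{Proofs of the lower bounds}

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

\begin{proof}[\bf Proof of Theorem~\ref{th2}]
Let $\vt_0=(\theta_0,H,\sigma_0)$ with $(\theta_0,\sigma_0)$ in the interior of $\cK_0$. Fix an estimator $\tau_n$, and let $\mathfrak d$ be the double supremum in \eqref{low}.

\emph{Part 1: $\mathfrak d\ge cr_n$ when $\kappa<1$.} Apply Proposition~\ref{p5} with $\theta=\theta_0$ and $\omega=c_1\omega_n$. By \eqref{omegan}, this is allowed for a small $c_1>0$ independent of $n$. Let $G$ be the resulting noise and let $\vt_1=(\theta_0+c_1n^{-\kappa},H,\sigma_0)$. Since $\omega$ is constant on $[0,nh]$, the observations have the same law under $(\vt_0,G)$ as under $(\vt_1,B^H)$.

Consider the event that the first coordinate of $\tau_n$ is at most $\theta_0$. Under $(\vt_0,G)$ its probability is at least $\frac12-\mathfrak d$. Under $(\vt_1,B^H)$ it is at most $\Phi(-cn^{1/2-\kappa})+\mathfrak d$, because $I^{-1}$ is bounded on $\cK$. Hence
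\[
2\mathfrak d\ge\tfrac12-\Phi(-cn^{1/2-\kappa})\ge c\min\{1,n^{1/2-\kappa}\}=cr_n .
\]

\emph{Part 2: $\mathfrak d\ge cn^{-1/2}$ in all cases.} Take $G=B^H$, and now put
\[
\epsilon=(2n)^{-1/2},\qquad\sigma_1=(1+\epsilon)\sigma_0,\qquad\vt_1=(\theta_0,H,\sigma_1).
\]
Let $\PP_i$ be the law of the vector $\mathbf Z$ of observations under $\vt_i$. Then $\PP_i=N(0,\sigma_i^2\Sigma^0)$ for one matrix $\Sigma^0$. This matrix is invertible, because the variables
\[
Z_{jh}-e^{-\theta_0h}Z_{(j-1)h}=Y_{jh}-e^{-\theta_0h}Y_{(j-1)h}
\]
form a stationary sequence with a positive spectral density. So $Q=\mathbf Z^\top(\Sigma^0)^{-1}\mathbf Z$ has the law of $\sigma_i^2\chi_n^2$ under $\PP_i$.

We first build a test from $\tau_n$. Since $\partial_\sigma\log f=2/\sigma$, we have $I_{33}(\vt_0)=2/\sigma_0^2$. Let $w$ be $\sigma_0^2/2$ times the third column of $I(\vt_0)$. Then $w_3=1$ and $w^\top I(\vt_0)^{-1}w=\sigma_0^2/2$. Consider the event
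\[
\mathcal A=\{w\cdot(\tau_n-\vt_1)>0\}=\{w\cdot\sqrt n(\tau_n-\vt_0)>\sigma_0/\sqrt2\}.
\]
Half-spaces are convex, so
\begin{equation}\label{testA}
\PP_1(\mathcal A)\ge\tfrac12-\mathfrak d,\qquad\PP_0(\mathcal A)\le\Phi(-1)+\mathfrak d .
\end{equation}

We compare it with $\mathcal A^*=\{Q>\sigma_1^2(n-\frac23)\}$. This is the event $\{\dif\PP_1/\dif\PP_0>a_n\}$, where
\[
\log a_n=-n\log(1+\epsilon)+\tfrac12(n-\tfrac23)(2\epsilon+\epsilon^2)\longrightarrow\tfrac12 .
\]
The Neyman--Pearson lemma gives
\begin{equation}\label{np}
\PP_1(\mathcal A)-a_n\PP_0(\mathcal A)\le\PP_1(\mathcal A^*)-a_n\PP_0(\mathcal A^*).
\end{equation}
The variable $\epsilon(\chi_n^2-n)$ has mean $0$, variance $1$ and third cumulant $4\epsilon$. Its classical Edgeworth expansion \cite[Section XVI.4]{Fe} reads, uniformly in $x$,
\[
\PP\big(\epsilon(\chi^2_n-n)\le x\big)=\Phi(x)-\tfrac23\epsilon(x^2-1)\varphi(x)+O(\epsilon^2).
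\]
The event $\mathcal A^*$ corresponds to $x=-\frac23\epsilon$ under $\PP_1$. Under $\PP_0$ it corresponds to
\[
x=\epsilon\big((1+\epsilon)^2(n-\tfrac23)-n\big)=1-\tfrac16\epsilon+O(\epsilon^2).
\]
Therefore
\[
\PP_1(\mathcal A^*)=\tfrac12+O(\epsilon^2),\qquad\PP_0(\mathcal A^*)=\Phi(-1)+\tfrac16\varphi(1)\epsilon+O(\epsilon^2).
\]
Inserting these values and \eqref{testA} into \eqref{np}, we get
\[
(1+a_n)\mathfrak d\ge\tfrac16a_n\varphi(1)\epsilon-O(\epsilon^2).
\]
Hence $\mathfrak d\ge cn^{-1/2}$ for large $n$. The two parts prove \eqref{low}. The matching upper bound is Theorem~\ref{th1}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th3}]
Choose an integer $N$ with $N^{-\kappa}\le\frac13$. For $k\ge1$ put $n_k=N^k$ and $\epsilon_k=c_1n_k^{-\kappa}$, so that $\sum_{j>k}\epsilon_j\le\epsilon_k/2$. Given signs $s_k\in\{-1,1\}$, define
\[
\theta_k=1+\sum_{j\le k}s_j\epsilon_j\quad(k\ge0),\qquad\theta=\lim_{k\to\infty}\theta_k,\qquad\omega=-c_1\sum_{k\ge1}s_k\omega_{n_k}.
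\]
By \eqref{omegan},
\[
|\omega(t)|+(1+t)|\omega'(t)|\le Cc_1\sum_{k:\ 2n_kh\ge t}n_k^{-\kappa}\le Cc_1(1+t)^{-\kappa}.
\]
Fix $c_1$ so small that $\theta\in[\frac12,\frac32]$ and \eqref{omega} holds for every choice of signs. Proposition~\ref{p5} then provides a noise $G\in\cG(H,\alpha,L)$ satisfying \eqref{steep}. The corresponding solution $Z$ of \eqref{ou} also solves the equation with noise $B^H$ and the time-dependent drift
\[
\theta+\omega(t)=1+\sum_{j\ge1}s_j\big(\epsilon_j-c_1\omega_{n_j}(t)\big).
\]
On $[0,n_kh]$ the terms with $j\ge k$ vanish. So the law of $\tau_{n_k}$ depends only on $s_1,\dots,s_{k-1}$.

We may therefore choose the signs recursively. Put $s_k=1$ if $\PP(\tau_{n_k}\le\theta_{k-1})\ge\frac12$, and $s_k=-1$ otherwise. In both cases $\PP(s_k(\tau_{n_k}-\theta_{k-1})\le0)\ge\frac12$. Whatever the later signs are, $s_k(\theta-\theta_{k-1})\ge\epsilon_k/2$. Thus
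\[
\PP\big(s_k(\tau_{n_k}-\theta)\le-\tfrac12c_1n_k^{-\kappa}\big)\ge\tfrac12\qquad\text{for every }k .
\]
This is the first assertion. It also gives
\[
d_{Kol}\big(\sqrt{n_k}(\tau_{n_k}-\theta),\ N(0,v)\big)\ge\frac12-\Phi\Big(-\frac{c_1n_k^{1/2-\kappa}}{2\sqrt v}\Big)\ge c_v\,r_{n_k}
\]
with $c_v>0$ independent of $k$, which is the second.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{pmom}]
Let $Q_n=\frac1n\sum_{j=1}^nZ_{jh}^2$. The covariance matrix of the observations is $\Sigma_n=T_n(f)+\Delta$, where $\Delta=(\Delta_{j,l})_{j,l\le n}$. Lemma~\ref{lcov} gives
\[
\|\Delta\|_2+|\tr\Delta|+\|T_n(f)\|_\infty\le Cn^{2H-1},\qquad\|T_n(f)\|_2^2=n\av{f^2}+O(n^{4H-2}).
\]
Hence
\begin{equation}\label{mv}
\sqrt n\,|\E Q_n-\rho_\vt(0)|\le Cn^{2H-3/2},\qquad n\Var Q_n=\tfrac2n\|\Sigma_n\|_2^2=2\av{f^2}+O(n^{2H-3/2}).
\end{equation}

As $H<\frac34$, there is $p\in(2,3)$ with $f\in L^p$. By \eqref{avram},
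\[
\|\Sigma_n\|_3^3\le C\big(\|T_n(f)\|_\infty^{3-p}\|T_n(f)\|_p^p+\|\Delta\|_2^3\big)\le C\big(n^{1+(2H-1)(3-p)}+n^{6H-3}\big)=o(n^{2H}).
\]
The variable $nQ_n$ is a sum of independent $\chi_1^2$ variables weighted by the eigenvalues of $\Sigma_n$. The classical Berry--Ess\'een inequality \cite[Section XVI.5]{Fe} therefore gives
\begin{equation}\label{be}
d_{Kol}\Big(\frac{Q_n-\E Q_n}{\sqrt{\Var Q_n}},\ N(0,1)\Big)\le C\frac{\|\Sigma_n\|_3^3}{\|\Sigma_n\|_2^3}=o(n^{2H-3/2}).
\end{equation}
By \cite[Lemma 2.1]{TLYYC}, the distance in the proposition is at most a constant times
\[
d_{Kol}\big(\sqrt n(Q_n-\E Q_n),\ N(0,2\av{f^2})\big)+\sqrt n\,|\E Q_n-\rho_\vt(0)|+n^{-1/2}.
\]
The upper bound follows from \eqref{mv} and \eqref{be}.

For the sub-fractional Brownian motion, $\Psi(s,t)=-H(2H-1)(s+t)^{2H-2}$. The decomposition \eqref{dec} in the Appendix gives
\[
\Delta_{j,j}\le-H(2H-1)(2jh)^{2H-2}\Big(\frac{1-e^{-\theta h}}\theta\Big)^2+Ce^{-\theta jh}.
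\]
So $\rho_\vt(0)-\E Q_n\ge cn^{2H-2}$ for large $n$. Since $\rho_\vt(0)=H\Gamma(2H)\theta^{-2H}$, we obtain from \eqref{mv} and \eqref{be}
\[
\PP(\check\theta_n\le\theta)=\PP(Q_n\ge\rho_\vt(0))\le\Phi(-cn^{2H-3/2})+o(n^{2H-3/2})\le\tfrac12-cn^{2H-3/2}.
\]
A centered normal law gives mass $\frac12$ to $(-\infty,0]$, and the lower bound follows.
\end{proof}

\section{Appendix}\label{sec5}

\begin{proof}[\bf Proof of Lemma~\ref{lspec}]
Separate the term $k=0$ in \eqref{f}. This gives $f_\vt(\lambda)=v_0(\vt,\lambda)|\lambda|^{1-2H}+v_1(\vt,\lambda)$, where $v_0$ and $v_1$ are smooth and strictly positive on $\Theta\times(-2\pi,2\pi)$. The two-sided bound follows. The derivative $\partial_\lambda^q\partial^\nu$ of each of the two positive summands is bounded by that summand times $C|\lambda|^{-q}\ell^{|\nu|}$. This proves the case $s=1$. The general case follows from the chain rule.
\end{proof}

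\begin{proof}[\bf Proof of Lemma~\ref{lid}]
Smoothness of $I$ follows from Lemma~\ref{lspec}. We use the coordinates $(x,H,y)$, where $x=\theta h$ and $y=\sigma^2\Gamma(2H+1)\sin(\pi H)h^{2H}$. The change of coordinates is a diffeomorphism. For $0<\lambda<\pi$,
\[
f_\vt(\lambda)=yF(\lambda)+y\sum_{k\ge1}\big(F(2\pi k+\lambda)+F(2\pi k-\lambda)\big),\qquad F(z)=\frac{z^{1-2H}}{x^2+z^2}.
\]
The series and its derivatives in the parameters are holomorphic in the strip $|\mathrm{Re}\,\lambda|<2\pi$. So $f_\vt$ and these derivatives extend meromorphically from $(0,\pi)$ to the strip slit along $(-2\pi,0]$. The only pole of $f_\vt$ in the upper half of the strip is $\ii x$. It is simple, with residue
\[
\tfrac12y(\ii x)^{-2H}=\tfrac12yx^{-2H}e^{-\ii\pi H}.
\]
The position of the pole determines $x$. The argument of the residue determines $H$, and then its modulus determines $y$. Hence $\vt\mapsto f_\vt$ is injective.

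Suppose that $a_1\partial_xf+a_2\partial_Hf+a_3\partial_yf=0$ on $(0,\pi)$, with real coefficients. Then this identity holds in the slit strip. Only $\partial_xf$ has a double pole at $\ii x$, so $a_1=0$. The residue then gives
\[
-2a_2\big(\log x+\tfrac{\ii\pi}2\big)+a_3/y=0,
\]
so $a_2=a_3=0$. Thus the components of $\nabla f_\vt$ are linearly independent, and $I(\vt)$ is positive definite.

By Lemma~\ref{lspec}, the map $\vt\mapsto f_\vt\in L^1$ is continuously differentiable. Hence so is $\vt\mapsto\rho_\vt$, for the norm $\|\cdot\|_*$. We have shown that this map and its derivative are injective. Suppose that $\|\rho_{\eta_k}-\rho_{\vt_k}\|_*/|\eta_k-\vt_k|\to0$ along two sequences in a compact set, and pass to convergent subsequences. Distinct limits contradict the injectivity of the map. Equal limits contradict the injectivity of its derivative. This proves the last assertion.
\end{proof}

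\begin{proof}[\bf Proof of Lemma~\ref{lcov}]
Let $\gamma(t)=\E[Y_0Y_t]$ and $c_H=\Gamma(2H+1)\sin(\pi H)/(2\pi)$. We have
\[
\gamma(t)=\sigma^2c_H\int_\R\frac{|x|^{1-2H}\cos tx}{\theta^2+x^2}\,\dif x,\qquad|t|^{2H}=2c_H\int_\R\frac{1-\cos tx}{|x|^{1+2H}}\,\dif x .
\]
The density $\frac\theta2e^{-\theta|u|}$ has Fourier transform $\theta^2/(\theta^2+x^2)$. This gives the known formula
\[
\gamma(t)=\frac{\sigma^2\theta}4\int_\R e^{-\theta|u|}\big(|t+u|^{2H}-|t|^{2H}\big)\,\dif u .
\]
Let $t\ge h$. In this formula and in its derivative, the region $|u|>t/2$ contributes an exponentially small amount. On $|u|\le t/2$ we expand to second order in $u$, and the linear term integrates to zero. Hence
\begin{equation}\label{gamma}
|\gamma(t)|+t|\gamma'(t)|\le Ct^{2H-2},\qquad t\ge h .
\end{equation}
This proves the first assertion.

The solution of \eqref{ou} is $Z_t=\sigma\big(G_t-\theta\int_0^te^{-\theta(t-u)}G_u\dif u\big)$. For $G=B^H$ it equals $Y_t-e^{-\theta t}Y_0$. So, by Fubini's theorem,
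\begin{equation}\label{dec}
\begin{split}
\E[Z_sZ_t]-\gamma(s-t)={}&\Big(e^{-\theta(s+t)}\gamma(0)-e^{-\theta s}\gamma(t)-e^{-\theta t}\gamma(s)\Big)\\
&+\sigma^2\int_0^te^{-\theta(t-v)}\Xi(s,v)\,\dif v,
\end{split}
\end{equation}
where $\Xi(s,v)=\int_0^se^{-\theta x}\Psi(s-x,v)\,\dif x$.

Take $s=jh$, $s'=j'h$ and $t=lh$. We may assume that $s'\le2s$, since otherwise the increment bound follows from the size bound. By \eqref{gamma}, the term in parentheses in \eqref{dec} is $O((st)^{H-1})$, and its derivative in $s$ is $O(s^{H-2}t^{H-1})$. So it satisfies both required bounds.

For the last term in \eqref{dec} we use
\begin{equation}\label{conv}
\int_0^te^{-\theta(t-v)}v^{H-1}\dif v\le Ct^{H-1}.
\end{equation}
With \eqref{size}, this gives $|\Xi(s,v)|\le C(sv)^{H-1}$. Next, use \eqref{holder} for $x\le s/2$ and \eqref{size} for $x>s/2$. Since $s'-s\ge h$, we get
\[
|\Xi(s',v)-\Xi(s,v)|\le C(sv)^{H-1}\Big(\frac{s'-s}s\Big)^\alpha+Ce^{-\theta s/2}s^Hv^{H-1}\le C(sv)^{H-1}\Big(\frac{s'-s}s\Big)^\alpha .
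\]
Integrating in $v$ with \eqref{conv} completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lfil}]
On $[-\pi,\pi]$, put $\psi_0=\psi$ and $\psi_i(\lambda)=\psi(2^i\lambda)-\psi(2^{i-1}\lambda)$ for $i\ge1$. These functions are smooth on the circle and sum to $1$ away from $0$. The support of $\psi_i$ lies in $\{2^{-i}\le|\lambda|\le2^{2-i}\}$. Let
\[
\phi_i(\lambda)=\psi_i(\lambda)\,\psi(m_j\lambda)\,\partial^\nu f_\vt^{-1/2}(\lambda).
\]
It vanishes identically unless $2^i<4m_j$. We have $|\partial_\lambda^q[\psi(m\lambda)]|\le C|\lambda|^{-q}$ uniformly in $m\ge1$. So Lemma~\ref{lspec} gives
\[
|\partial^q_\lambda\phi_i|\le C2^{i(q-d)}(1+i)^{|\nu|}
\]
for each $q\ge0$, on a support of measure at most $C2^{-i}$. Integrating by parts $q$ times,
\[
|\hat\phi_i(k)|\le C2^{-i(1+d)}(1+i)^{|\nu|}(1+2^{-i}|k|)^{-q}.
\]
Take $q>s+1$ and use $1+|k|\le2^i(1+2^{-i}|k|)$. Then
\[
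\sum_k(1+|k|)^s|\hat\phi_i(k)|\le C2^{i(s-d)}(1+i)^{|\nu|},
\]
and summing over $i$ gives \eqref{fil1}.

The left-hand side of \eqref{fil2} is at most $\sum_{|k|\ge M_j/2}|\partial^\nu c_{j,k}|$. By \eqref{fil1} with $s=11$, this is at most
\[
C(m_j/M_j)^{11}\log^{|\nu|}(2m_j)=CM_j^{-11/5}\log^{|\nu|}(2m_j)\le CM_j^{-2}.
\]
The last two assertions follow from \eqref{fil2} and Lemma~\ref{lspec}.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lnorm}]
We may assume that $\epsilon\le1$. Let $D$ be the gradient in $\xi$, and let $\mathcal L^{-1}$ be the pseudo-inverse of the Ornstein--Uhlenbeck generator. For a centered polynomial vector $F$ in $\R^m$, put $\mathcal M_F(i,i')=DF_i\cdot(-D\mathcal L^{-1}F_{i'})$. Theorem 1.2 of \cite{NPY} states that
\begin{equation}\label{npy}
d_c(F,N(0,\Sigma))\le402\big(\|\Sigma^{-1}\|_\infty^{3/2}+1\big)m^{41/24}\big(\E\|\mathcal M_F-\Sigma\|_2^2\big)^{1/2}.
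\end{equation}

We have $\mathcal M_W(i,i')=2\xi^\top J_iJ_{i'}\xi$. Its mean is $\Cov(W_i,W_{i'})$. Since $k_4(W_i)=48\|J_i\|_4^4$, its variance is at most
\[
8\|J_iJ_{i'}\|_2^2\le8\|J_i\|_4^2\|J_{i'}\|_4^2\le\epsilon^2 .
\]
Let $V^0=V-\E V$. By the chaos expansion and hypercontractivity, $DV_i^0$ and $D\mathcal L^{-1}V_i^0$ are $O(\epsilon)$ in $L^4$, and $DW_i$ is $O(1)$ in $L^4$. So for $F=W+V^0$ the matrix $\mathcal M_F-\mathcal M_W$ is $O(\epsilon)$ in $L^2$. Now \eqref{npy} gives $d_c(F,N(0,\Sigma))\le C\epsilon$.

Outside an event of probability at most $\epsilon$, the vector $W+V+V'$ is within $2\epsilon$ of $F$. For a convex Borel set $B$, let $B^+$ and $B^-$ be its outer and inner parallel sets at distance $2\epsilon$. They are convex, and
\[
\PP(F\in B^-)-\epsilon\le\PP(W+V+V'\in B)\le\PP(F\in B^+)+\epsilon .
\]
The $N(0,\Sigma)$ measure of $B^+\setminus B^-$ is at most $C\epsilon$, uniformly over convex $B$; see \cite{Ba} and \cite[Appendix A]{NPY}. The lemma follows.
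\end{proof}

\begin{thebibliography}{99}

\bibitem{AT} M. Akahira and K. Takeuchi, \emph{Asymptotic Efficiency of Statistical Estimators: Concepts and Higher Order Asymptotic Efficiency}, Lecture Notes in Statistics 7 (Springer, 1981).

\bibitem{AL} D. W. K. Andrews and O. Lieberman, Valid Edgeworth expansions for the Whittle maximum likelihood estimator for stationary long-memory Gaussian time series, \emph{Econometric Theory} \textbf{21} (2005) 710--734.

\bibitem{Av} F. Avram, On bilinear forms in Gaussian random variables and Toeplitz matrices, \emph{Probab. Theory Related Fields} \textbf{79} (1988) 37--45.

\bibitem{Ba} K. Ball, The reverse isoperimetric problem for Gaussian measure, \emph{Discrete Comput. Geom.} \textbf{10} (1993) 411--420.

\bibitem{CZ} Y. Chen and H. Zhou, Parameter estimation for an Ornstein--Uhlenbeck process driven by a general Gaussian noise, \emph{Acta Math. Sci.} \textbf{41B} (2021) 573--595.

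\bibitem{CKM} P. Cheridito, H. Kawaguchi and M. Maejima, Fractional Ornstein--Uhlenbeck processes, \emph{Electron. J. Probab.} \textbf{8} (2003) 1--14.

\bibitem{CGLL} S. Cohen, F. Gamboa, C. Lacaux and J.-M. Loubes, LAN property for some fractional type Brownian motion, \emph{ALEA Lat. Am. J. Probab. Math. Stat.} \textbf{10} (2013) 91--106.

\bibitem{DEV} S. Douissi, K. Es-Sebaiy and F. G. Viens, Berry--Ess\'een bounds for parameter estimation of general Gaussian processes, arXiv:1706.02420 (2017).

\bibitem{Fe} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. (Wiley, 1971).

\bibitem{HH} E. M. Haress and Y. Hu, Estimation of all parameters in the fractional Ornstein--Uhlenbeck model under discrete observations, \emph{Stat. Inference Stoch. Process.} \textbf{24} (2021) 327--351.

\bibitem{LRZ} O. Lieberman, J. Rousseau and D. M. Zucker, Valid asymptotic expansions for the maximum likelihood estimator of the parameter of a stationary, Gaussian, strongly dependent process, \emph{Ann. Statist.} \textbf{31} (2003) 586--612.

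\bibitem{MH} A. McCloskey and J. B. Hill, Parameter estimation robust to low-frequency contamination, \emph{J. Bus. Econom. Statist.} \textbf{35} (2017) 598--610.

\bibitem{NP} I. Nourdin and G. Peccati, \emph{Normal Approximations with Malliavin Calculus: From Stein's Method to Universality} (Cambridge University Press, 2012).

\bibitem{NPY} I. Nourdin, G. Peccati and X. Yang, Multivariate normal approximation on the Wiener space: new bounds in the convex distance, \emph{J. Theoret. Probab.} \textbf{35} (2022) 2020--2037; arXiv:2001.02188.

\bibitem{Pf} J. Pfanzagl, On the asymptotic efficiency of median unbiased estimates, \emph{Ann. Math. Statist.} \textbf{41} (1970) 1500--1509.

\bibitem{SYZ} S. Shi, J. Yu and C. Zhang, On the spectral density of fractional Ornstein--Uhlenbeck processes, \emph{J. Econometrics} \textbf{245} (2024) 105872.

\bibitem{TYZ} T. Takabatake, J. Yu and C. Zhang, Optimal estimation for general Gaussian processes, arXiv:2509.04987 (2025).

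\bibitem{TLYYC} Z. Tang, Y. Li, H. Yang, H. Yi and Y. Chen, Berry--Ess\'een bound for the moment estimation of the fractional Ornstein--Uhlenbeck model under fixed step size discrete observations, arXiv:2504.02482 (2025).

\bibitem{WXYZ} X. Wang, W. Xiao, J. Yu and C. Zhang, Maximum likelihood estimation of fractional Ornstein--Uhlenbeck process with discretely sampled data, working paper (2025).

\bibitem{Zy} A. Zygmund, \emph{Trigonometric Series}, Vol. I, 3rd ed. (Cambridge University Press, 2002).

\end{thebibliography}
\end{document}
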